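\documentclass[a4paper,11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\large\bf Sharp Stiffness Limits of the General Viscosity Implicit Midpoint Rule\\ for Firmly Nonexpansive Mappings}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} In the general viscosity implicit midpoint rule, the strongly positive operator $B$ acts on the implicit term $y_n=S((x_n+x_{n+1})/2)$. We study how far this allows the boundedness of $B$ to be dropped. Let $B\ge I$ be self-adjoint, let $S$ be firmly nonexpansive with a fixed point in the form domain of $B$, let the viscosity mapping be constant, and let $\alpha_n=c(n+1)^{-a}$ with $0<c<1$ and $0<a\le1$. We prove that the worst-case growth exponent of $y_n$ over all such $B$ and $S$ is exactly $\max\{0,\min\{a-1/4,a/2\}\}$. When unbounded $B$ are admitted and $S$ satisfies a density condition, strong convergence of $y_n$ along all orbits is guaranteed if and only if $a\le1/4$. For nonconstant viscosity mappings, firmly nonexpansive $S$ and a constant parameter, we find the asymptotically sharp stability limit, which has order $\|B\|^{-1/2}$.

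\section{Introduction}

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A mapping $S:H\to H$ is \emph{nonexpansive} if it is $1$-Lipschitz, and \emph{firmly nonexpansive} if
$$\|Sx-Sy\|^2\le\langle Sx-Sy,x-y\rangle,\qquad\forall x,y\in H.$$
Its set of fixed points is $\Fix(S)$. The letter $B$ stands for a strongly positive self-adjoint operator, bounded or not, normalized so that $B\ge I$. Its form domain $V=D(B^{1/2})$ carries the inner product $\langle u,v\rangle_B=\langle B^{1/2}u,B^{1/2}v\rangle$ and the norm $|v|=\|B^{1/2}v\|\ge\|v\|$. Finally, $Q$ is a contraction, and $\gamma>0$ is such that $\gamma Q$ is $q$-Lipschitz with $q<1$.

Building on the viscosity method of Moudafi \cite{Mo}, Marino and Xu \cite{MX} studied in 2006 the explicit scheme
\begin{equation}\label{MX}
x_{n+1}=\alpha_n\gamma Q(x_n)+(I-\alpha_nB)Sx_n.
\end{equation}
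For bounded $B$ and suitable parameters it converges to the solution $z\in\Fix(S)$ of
\begin{equation}\label{VI}
\langle(B-\gamma Q)z,x-z\rangle\ge0,\qquad\forall x\in\Fix(S).
\end{equation}

In 2014, Alghamdi {\it et al.} \cite{Al} carried the implicit midpoint rule over to nonexpansive mappings. Xu {\it et al.} \cite{XAS} added a viscosity term, and variants followed in \cite{KM,YSL}. In 2016, Rizvi \cite{Ri} combined the two lines of work in the rule
\begin{equation}\label{rule}
y_n=S\Big(\frac{x_n+x_{n+1}}2\Big),\qquad x_{n+1}=\alpha_n\gamma Q(x_n)+(I-\alpha_nB)y_n,\qquad n\ge0.
\end{equation}
For bounded $B$, the theorem of \cite{Ri} gives strong convergence to the solution of \eqref{VI}. Its conditions admit every sequence
\begin{equation}\label{par}
\alpha_n=c(n+1)^{-a},\qquad 0<c<1,\quad 0<a\le1.
\end{equation}
The proof rests on the estimate
\begin{equation}\label{apriori}
\|x_n-p\|\le\max\Big\{\|x_0-p\|,\frac{\|\gamma Q(p)-Bp\|}{1-q}\Big\},\qquad p\in\Fix(S).
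\end{equation}
Although $\|B\|$ does not appear in \eqref{apriori}, the estimate is obtained after discarding the indices with $\alpha_n\|B\|>1$.

For \eqref{MX} some such restriction is unavoidable. In \eqref{rule}, however, $B$ acts on the implicit term. If $S=I$ and $Q=0$, the rule becomes $x_{n+1}=(I-\alpha_nB)(I+\alpha_nB)^{-1}x_n$. This is the Crank--Nicolson method, which is stable for all $B$ and all step sizes. One may therefore hope to extend the theorem to unbounded $B$, for example to select the fixed point of least Sobolev norm. We call $(x_n,y_n)$ an \emph{orbit} if $x_n\in H$, $y_n\in D(B)$ and \eqref{rule} holds for all $n$.

Examples in dimensions one and two (Remark \ref{rem}) show that no bound uniform in $B$ holds for general nonexpansive $S$, for general $Q$, or for $x_n$ itself. We therefore take $S$ firmly nonexpansive and $Q$ constant, and study $y_n$. For the parameters \eqref{par}, Theorems \ref{T1} and \ref{T2} show that the exact worst-case growth exponent of $y_n$ is
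\begin{equation}\label{kappa}
\kappa(a)=\begin{cases}0,&0<a\le1/4,\\ a-1/4,&1/4\le a\le1/2,\\ a/2,&1/2\le a\le1.\end{cases}
\end{equation}
If $a\le1/4$, if $S$ has a fixed point in $V$, and if $S^{-1}(V)$ is dense, then $y_n$ converges strongly along every orbit, even for unbounded $B$. For every $a>1/4$, including the usual choice $a=1$, we construct an unbounded orbit under the same hypotheses on $S$. Theorem \ref{T3} treats nonconstant $Q$ with a constant parameter.

We know of no earlier result on \eqref{rule} that is uniform in $\|B\|$, but several ingredients have precedents. The weak damping of stiff components by the Crank--Nicolson method is classical \cite{Ra}. Variable-step $\theta$-schemes for monotone equations are studied in \cite{Em}, and Crank--Nicolson schemes with an obstacle in \cite{BD}. The role of $y_n$ resembles that of the resolvent sequence in the splitting methods of Lions and Mercier \cite{LM}, where steps of order $\|B\|^{-1/2}$ also arise. Prescribing an orbit and then extending the mapping is the technique of Genel and Lindenstrauss \cite{GL}. Orbits that turn slowly through infinitely many dimensions were used by Hundal \cite{Hu}; see \cite{BT} for recent firmly nonexpansive examples. The orbits in \cite{GL,Hu,BT} are bounded and converge weakly, whereas ours must grow at the largest possible rate.

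\section{Preliminaries}

We identify a set-valued operator with its graph, and write $N_K$ for the normal cone of a closed convex set $K$. The first lemma collects standard results of Minty and Rockafellar.

\begin{lemma}[see \cite{BC}]\label{L1}
\begin{enumerate}
\item[(i)] Every monotone subset of $H\times H$ is contained in a maximal monotone one.
\item[(ii)] The firmly nonexpansive mappings on $H$ are exactly the mappings $(I+\frac12A)^{-1}$ with $A$ maximal monotone.
\item[(iii)] Let $A$ be maximal monotone, and let $T\ge\delta I$ be bounded and self-adjoint, with $\delta>0$. Then $TAT$ is maximal monotone, and $(T+A)^{-1}$ is defined on $H$ and is $\delta^{-1}$-Lipschitz.
\item[(iv)] If $A$ is maximal monotone and its domain meets the interior of $K$, then $A+N_K$ is maximal monotone.
\end{enumerate}
\end{lemma}

For $S=(I+\frac12A)^{-1}$, the first equation of \eqref{rule} says that
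\begin{equation}\label{nu}
\nu_n:=x_n+x_{n+1}-2y_n\in Ay_n.
\end{equation}
A step thus consists of solving $x_n+\alpha_n\gamma Q(x_n)\in(I+\alpha_nB+A)y_n$. For bounded $B$, every $x_0$ starts exactly one orbit. If $Q=0$, then
\begin{equation}\label{nu2}
\nu_0=x_0-y_0-\alpha_0By_0,\qquad \nu_n=y_{n-1}-y_n-B(\alpha_ny_n+\alpha_{n-1}y_{n-1})\quad(n\ge1).
\end{equation}
In this case, replacing $S$ by $tS(\cdot/t)$ multiplies orbits by $t>0$. We call this \emph{rescaling}.

\begin{lemma}\label{L2}
Let $\langle\cdot,\cdot\rangle_0$ and $\langle\cdot,\cdot\rangle_1$ be positive semidefinite symmetric forms, let $0<h_n\le h_{n-1}$ and $f_n\ge0$, and suppose that
$$\langle e_n-e_{n-1},e_n\rangle_0+\langle h_ne_n+h_{n-1}e_{n-1},e_n\rangle_1\le f_n\|e_n\|_1.$$
Then $F_n=(h_n\|e_n\|_0^2+h_n^2\|e_n\|_1^2)^{1/2}$ satisfies
$$F_n\le F_{n-1}+f_n,\qquad \|h_ne_n+h_{n-1}e_{n-1}\|_1^2\le F_{n-1}^2-F_n^2+2f_nF_n.$$
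\end{lemma}

\begin{proof}
Multiply the hypothesis by $h_n$. The Cauchy--Schwarz inequality gives $F_n^2\le F_nF_{n-1}+f_nF_n$, which is the first claim. For the second, use instead the identity
\begin{equation}\label{pol}
2\langle u\pm v,u\rangle=\|u\|^2-\|v\|^2+\|u\pm v\|^2
\end{equation}
in each of the two forms.
\end{proof}

The next lemma is the core of the counterexample.

\begin{lemma}\label{L3}
Assume \eqref{par}, and let $0<\beta<1/2$ and $\eps>0$. There are a separable Hilbert space $X$, vectors $\sigma_n\in X$, and numbers $\Lambda>0$ and $k_0\ge1$ such that
\begin{enumerate}
\item[(i)] $\alpha_n\|\sigma_n\|=(n+1)^{-\eps}$;
\item[(ii)] $\sigma_j\perp\sigma_n$ whenever $(n+1)^\beta-(j+1)^\beta\ge\Lambda$;
\item[(iii)] with $\phi_n=-\alpha_n\sigma_n-\alpha_{n-1}\sigma_{n-1}$, the set $\{(\sigma_n,\phi_n):n\ge k_0\}\cup\{(0,0)\}$ is monotone.
\end{enumerate}
\end{lemma}

\begin{proof}
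Let $\psi\in C_c^\infty(\R)$ be even, nonnegative and nonincreasing on $[0,\infty)$, with $\int\psi^2=1$. Then $\rho_0=\psi*\psi$ takes values in $[0,1]$ and is nonincreasing on $[0,\infty)$. Put $\ell=2/\eps$, $X=L^2(\R\times[0,\ell])$ and
$$\xi(h)(x,u)=\ell^{-1/2}e^{-u/2}\psi\big(e^{-u}(x-h)\big).$$
This is a smooth injective curve of unit vectors, and each of its derivatives is bounded. We have $\xi(h)=U_h\xi(0)$ and $\xi'=J\xi$, where $U_h$ is translation in $x$ and $J=-\partial_x$ is skew-symmetric. The correlation $\rho(h)=\langle\xi(h),\xi(0)\rangle$ satisfies, for $h\ge0$,
\begin{equation}\label{rho}
\rho(h)=\frac1\ell\int_0^\ell\rho_0(e^{-u}h)\,du\ge0,\qquad
h\rho'(h)=\frac{\rho_0(h)-\rho_0(e^{-\ell}h)}{\ell}\in\Big[-\frac\eps2,0\Big].
\end{equation}
Choose $\Lambda$ with $\rho=0$ on $[\Lambda,\infty)$. Since $\xi'(0)\ne0$, there is $c_0>0$ with $1-\rho(h)\ge c_0h^2$ on $[0,\Lambda+1]$.

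Define
$$v(s)=s^{-\eps}\xi(s^\beta),\qquad f(s)=s^av(s),\qquad g(s)=v(s-1)-v(s),$$
and $\sigma_n=(-1)^nf(n+1)/c$. Then (i) and (ii) hold, and $\phi_n=(-1)^ng(n+1)$. For (iii) it suffices to prove, for both signs and all large $s_0$, that
\begin{equation}\label{pm}
\langle g(s)\pm g(s_0),f(s)\pm f(s_0)\rangle\ge0,\qquad\forall s\ge s_0.
\end{equation}
The plus sign with $s=s_0$ covers the comparison with $(0,0)$.

Write $T=s_0^\beta$, $s^\beta=T+h$ and $r=s/s_0=(1+h/T)^{1/\beta}$. First let $0\le h\le\Lambda+1$, and set
$$\tilde f(h)=s_0^{\eps-a}U_{-T}f(s)=r^{a-\eps}\xi(h),\qquad
\tilde g(h)=s_0^{1+\eps}U_{-T}g(s)+\beta TJ\tilde f(h).$$
As $J$ is skew-symmetric, the left side of \eqref{pm} is a positive multiple of
$$I_\pm(h)=\langle\tilde g(h)\pm\tilde g(0),\tilde f(h)\pm\tilde f(0)\rangle.$$
By Taylor's formula, $g(s)+v'(s)=\int_0^1(1-u)v''(s-u)\,du$. We have $\|v^{(j)}(s)\|=O(s^{-\eps+j(\beta-1)})$ and $ds/dh=O(s^{1-\beta})$. So this remainder and its derivative in $h$ are both $O(s_0^{-\eps+2\beta-2})$. Hence, in the norm of $C^1([0,\Lambda+1];X)$,
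$$\tilde g(h)=\eps r^{-1-\eps}\xi(h)+\beta T\big(r^{a-\eps}-r^{\beta-1-\eps}\big)\xi'(h)+O(s_0^{2\beta-1}).$$
Since $\beta<1/2$, we obtain, in the same norm as $s_0\to\infty$,
$$\tilde f\to\xi,\qquad \tilde g\to\eps\xi+\chi h\xi',\qquad\text{where }\chi=1+a-\beta\in(0,2).$$
Together with \eqref{rho}, this gives, uniformly in $h$,
\begin{align*}
I_-(h)&=2\eps(1-\rho(h))-\chi h\rho'(h)+o(1)h^2\ge(2\eps c_0-o(1))h^2,\\
I_+(h)&=2\eps(1+\rho(h))+\chi h\rho'(h)+o(1)\ge\eps-o(1).
\end{align*}
This proves \eqref{pm} for $h\le\Lambda+1$. In particular, $\langle g(s),f(s)\rangle\ge0$ for large $s$.

If $h>\Lambda+1$, then $(s-1)^\beta-T>\Lambda$. Both cross terms in \eqref{pm} then vanish, and the two remaining terms are nonnegative.
\end{proof}

\section{General Viscosity Implicit Midpoint Rule with a Stiff Operator}

We begin with the positive result and then show that it is sharp.

\begin{theorem}\label{T1}
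Assume \eqref{par}. Let $B\ge I$ be self-adjoint, possibly unbounded, let $\gamma Q\equiv b\in H$, let $S$ be firmly nonexpansive, and let $p\in\Fix(S)\cap V$. Every orbit of \eqref{rule} has the following properties.
\begin{enumerate}
\item[(i)] With $\kappa$ as in \eqref{kappa} and $C$ depending only on $a$ and $c$,
$$\|y_n-p\|\le C(n+1)^{\kappa(a)}\big(\|x_0-p\|+|p-B^{-1}b|\big).$$
\item[(ii)] If $a\le1/4$ and $S^{-1}(V)$ is dense in $H$, then $y_n\to z$ and $B^{-1}(x_n-z)\to0$ strongly in $H$. Here $z$ is the minimizer of $\frac12|v|^2-\langle b,v\rangle$ on $\Fix(S)\cap V$.
\end{enumerate}
\end{theorem}

For bounded $B$ we have $V=H$ and $|p-B^{-1}b|\le\|Bp-b\|$. So (i) is the counterpart of \eqref{apriori}, and $z$ solves \eqref{VI}.

\begin{proof}
After translating by $B^{-1}b$ and rescaling, we may assume that $b=0$ and $\|x_0-p\|+|p|\le1$. Constants $C$ depend only on $a$ and $c$. Put
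$$w_n=\alpha_ny_n,\qquad d_n=y_n-y_{n-1},\qquad s_n=w_n+w_{n-1},\qquad \Omega_n=w_n-w_{n-2}.$$
By \eqref{nu2}, $\nu_n=-d_n-Bs_n$ for $n\ge1$. We use the monotonicity of $A$ to compare $y_n$ with $p$, with $y_{n-1}$ and with $y_{n-2}$.

\medskip\noindent{\it Step 1: comparison with $p$.} Let
$$\pi_n=\langle\nu_n,y_n-p\rangle\ge0,\quad E_n=\alpha_n\|y_n-p\|^2+|w_n|^2,\quad D_n=\alpha_n\|d_n\|^2+|s_n-\alpha_np|^2.$$
From $\pi_0\ge0$ we get $\alpha_0|y_0-p|^2\le|y_0-p|$, so $E_0\le C$. For $n\ge1$, expanding $2\alpha_n\pi_n$ by \eqref{pol} gives
\begin{equation}\label{E1}
E_n+D_n+2\alpha_n\pi_n\le E_{n-1}+\alpha_n^2|p|^2.
\end{equation}
The identity $(\alpha_n+\alpha_{n-1})y_n=s_n+\alpha_{n-1}d_n$ gives
\begin{equation}\label{E2}
\|y_n-p\|^2\le C(1+D_n/\alpha_n^2).
\end{equation}
Summing \eqref{E1}, we find $\sum_{j=1}^n|s_j|^2\le C(1+\sum_{j=1}^n\alpha_j^2)\le Cn^{1-a/2}$. The Cauchy--Schwarz inequality on dyadic blocks then yields $\sum_n|s_n|/n\le C$.

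\medskip\noindent{\it Step 2: comparison with $y_{n-1}$.} We have $w_n-w_{n-1}=h_nd_n-\eta_ns_n$, where
$$h_n=\frac{2\alpha_n\alpha_{n-1}}{\alpha_n+\alpha_{n-1}},\qquad \eta_n=\frac{\alpha_{n-1}-\alpha_n}{\alpha_{n-1}+\alpha_n}\le\frac Cn.$$
For $n\ge2$, the inequality $\langle\nu_n-\nu_{n-1},d_n\rangle\ge0$ therefore reads
$$\langle d_n-d_{n-1},d_n\rangle+\langle h_nd_n+h_{n-1}d_{n-1},d_n\rangle_B\le\langle\eta_ns_n+\eta_{n-1}s_{n-1},d_n\rangle_B.$$
The sequence $h_n$ decreases, $|d_1|\le C$, and $\sum\eta_n|s_n|\le C$ by Step 1. Lemma \ref{L2} thus bounds $h_n|d_n|$ and $\sum|h_nd_n+h_{n-1}d_{n-1}|^2$. It follows that
\begin{equation}\label{E3}
|w_n-w_{n-1}|\le C,\qquad \sum_{n\ge2}|\Omega_n|^2\le C.
\end{equation}

Suppose that $E_n>E_{n-1}$. Then $D_n\le\alpha_n^2$ by \eqref{E1}. So $|s_n|\le2$, and $\|y_n-p\|\le C$ by \eqref{E2}. Since $2w_n=s_n+(w_n-w_{n-1})$, we get $E_n\le C$. By induction, $E_n\le C$ for all $n$. In particular $\|y_n-p\|\le C\alpha_n^{-1/2}$, which proves (i) for $a\ge1/2$. From now on let $a\le1/2$.

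\medskip\noindent{\it Step 3: comparison with $y_{n-2}$.} Put $u_n=y_n-y_{n-2}$ and $\delta_n=1-\alpha_n/\alpha_{n-2}$. Then
\begin{equation}\label{un}
\alpha_nu_n=\Omega_n+\delta_nw_{n-2},\qquad 1/\delta_n=n/(2a)+O(1).
\end{equation}
Define
\begin{gather*}
G_n=\alpha_n\|u_n\|^2+|\Omega_n|^2,\qquad R_n=\alpha_n\|u_n-u_{n-1}\|^2+|\Omega_n+\Omega_{n-1}|^2,\\
\Psi_n=|w_n|^2+|w_{n-1}|^2+2\langle w_{n-1},w_{n-2}\rangle_B=|s_n|^2-2\langle w_{n-1},\Omega_n\rangle_B.
\end{gather*}
Step 2 gives $G_n\le C$ and $-C\le\Psi_n\le C$. For $n\ge3$,
\begin{gather*}
\nu_n-\nu_{n-2}=-(u_n-u_{n-1})-B(\Omega_n+\Omega_{n-1}),\\
2\langle\Omega_n+\Omega_{n-1},w_{n-2}\rangle_B=\Psi_n-\Psi_{n-1}-|\Omega_n|^2.
\end{gather*}
By \eqref{pol} and \eqref{un}, the inequality $2\alpha_n\langle\nu_n-\nu_{n-2},u_n\rangle\ge0$ implies
$$G_n-G_{n-1}+R_n+\delta_n(\Psi_n-\Psi_{n-1})\le\delta_n|\Omega_n|^2.$$
Divide by $\delta_n$ and set $L_n=G_n/\delta_{n+1}+\Psi_n$. This gives
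\begin{equation}\label{E4}
L_n-L_{n-1}+G_n\le CG_n-R_n/\delta_n.
\end{equation}
Next, by \eqref{un},
$$(\alpha_n+\alpha_{n-1})u_n=\Omega_n+\Omega_{n-1}+\alpha_{n-1}(u_n-u_{n-1})+\delta_nw_{n-2}+\delta_{n-1}w_{n-3},$$
so that $G_n\le|\Omega_n|^2+Cn^a(R_n+n^{-2})$. Insert this on the right of \eqref{E4}. For $n\ge n_0(a,c)$ the coefficient of $R_n$ is negative, and hence
$$L_n-L_{n-1}+G_n\le C\big(|\Omega_n|^2+n^{-3/2}\big).$$
The right side is summable by \eqref{E3}, and $L_n\ge-C$. Therefore
\begin{equation}\label{E5}
G_n\le C/n,\qquad \sum G_n<\infty,\qquad \lim L_n\text{ exists}.
\end{equation}

\medskip\noindent{\it Step 4: proof of (i).} Factoring differences of squares and using $E_n\le C$, we obtain $E_{n-2}-E_n\le\delta_nE_{n-2}+C\sqrt{G_n}$. Adding \eqref{E1} for $n$ and $n-1$ gives
\begin{equation}\label{E6}
D_n+D_{n-1}+2\alpha_n\pi_n\le(\alpha_n^2+\alpha_{n-1}^2)|p|^2+C\big(n^{-1}+\sqrt{G_n}\big).
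\end{equation}
Thus $D_n\le C(\alpha_n^2+n^{-1/2})$, and \eqref{E2} gives $\|y_n-p\|\le C(1+n^{a-1/4})$.

\medskip\noindent{\it Step 5: proof of (ii).} Take $p=z$, the point of least $V$-norm in the closed convex subset $\Fix(S)\cap V$ of $V$. Since $|s_n|\to0$ and $|\Omega_n|\to0$, we have $\Psi_n\to0$. By \eqref{E5}, $nG_n$ converges, and its limit is $0$ because $\sum G_n<\infty$. As $a\le1/4$, the last term of \eqref{E6} is $o(\alpha_n^2)$. With $v_n=s_n/(2\alpha_n)$ we get
$$\frac{\|d_n\|^2+2\pi_n}{\alpha_n}+|2v_n-z|^2+|2v_{n-1}-z|^2\le2|z|^2+o(1).$$
So $v_n$ is bounded in $V$, and $\|d_n\|$, $\pi_n$ and $\|y_n-v_n\|$ tend to $0$. Moreover $|s_n-s_{n-1}|=|\Omega_n|=o(\alpha_n)$, which gives $|v_n-v_{n-1}|\to0$. Hence $\limsup|2v_n-z|\le|z|$, that is,
\begin{equation}\label{E7}
\limsup_{n\to\infty}\langle v_n,v_n-z\rangle_B\le0.
\end{equation}

Let $\hat y$ be a weak cluster point of $v_n$ in $V$. If $Su\in V$, then $2(u-Su)\in A(Su)$ gives
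$$2\langle u-Su,Su-y_n\rangle\ge\langle\nu_n,Su-y_n\rangle=-\pi_n-\langle d_n,Su-z\rangle-\langle s_n,Su-z\rangle_B\to0.$$
Thus $\langle u-Su,Su-\hat y\rangle\ge0$. By density this holds for all $u\in H$, and $u=\hat y$ shows that $S\hat y=\hat y$. The minimality of $z$ now gives $\langle z,\hat y-z\rangle_B\ge0$. Therefore $\liminf\langle z,v_n-z\rangle_B\ge0$, and \eqref{E7} yields $|v_n-z|\to0$. Hence $y_n\to z$ and $B^{-1}x_{n+1}=B^{-1}y_n-\alpha_ny_n\to B^{-1}z$.
\end{proof}

\begin{theorem}\label{T2}
Assume \eqref{par} with $a>1/4$, and let $H=\ell^2$ and $Q=0$.
\begin{enumerate}
\item[(i)] Let $\eta>0$. For every large $N$ there are a bounded self-adjoint $B\ge I$, a firmly nonexpansive $S$ with $S0=0$, and a unit vector $x_0$ such that $\|y_n\|\ge N^{\kappa(a)-\eta}$ for some $n\in(N,2N]$.
\item[(ii)] There are an unbounded diagonal operator $B\ge I$, a firmly nonexpansive $S$ with $S0=0$ and $S^{-1}(V)$ dense, and an orbit such that $B^{-1}x_n$ is unbounded and
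$$\limsup_{n\to\infty}\frac{\log\|y_n\|}{\log n}=\kappa(a)>0.$$
\end{enumerate}
\end{theorem}

The idea is to store energy in a very stiff subspace for $N$ steps, along the orbit of Lemma \ref{L3}. The orbit then meets a wall, which passes the energy to a nonstiff coordinate within about $\sqrt N$ steps.

\begin{proof}
Fix $0<\eps<1/4$ and apply Lemma \ref{L3} with $\beta=1/2-\eps$. We work in $\R\oplus\R\oplus X\cong\ell^2$, with points $(t,r,\sigma)$, and take $B=\operatorname{diag}(1,1,\lambda I)$ with $\lambda\ge1$.

\medskip\noindent{\it Step 1: the limit $\lambda=\infty$.} Let $\mathcal A$ be maximal monotone with $0\in\mathcal A0$, and put $S=(I+\frac12B^{1/2}\mathcal AB^{1/2})^{-1}$. By Lemma \ref{L1}, $S$ is firmly nonexpansive, and $S0=0$. Let $x_0=(0,\zeta,0)$, $Y_n=B^{1/2}y_n$ and $P=B^{-1}$. Then \eqref{nu} and \eqref{nu2} become
\begin{equation}\label{model}
x_0-(P+\alpha_0)Y_0\in\mathcal AY_0,\qquad (P-\alpha_{n-1})Y_{n-1}-(P+\alpha_n)Y_n\in\mathcal AY_n\quad(n\ge1).
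\end{equation}
This system is also uniquely solvable for $P=\operatorname{diag}(1,1,0)$. If $Y=(P+\alpha+\mathcal A)^{-1}f$ and $Y'=(P'+\alpha+\mathcal A)^{-1}f'$, then
$$\alpha\|Y-Y'\|\le\|f-f'\|+\|P-P'\|\,\|Y\|.$$
So for fixed $\mathcal A$ and $x_0$, each $Y_n$ is continuous in $1/\lambda\in[0,1]$. In Steps 2 and 3 we take $\lambda=\infty$.

\medskip\noindent{\it Step 2: starting the orbit.} Fix any $k\ge k_0$. Redefine $\sigma_n=0$ for $n<k$, redefine $\phi_n=-\alpha_n\sigma_n-\alpha_{n-1}\sigma_{n-1}$ accordingly, and put $\phi_0=0$. The pairs $(\sigma_n,\phi_n)$ with $n>k$ are unchanged. For $j\le k$ and large $n$, parts (ii) and (iii) of Lemma \ref{L3} give $\langle\phi_j-\phi_n,\sigma_j-\sigma_n\rangle\ge\langle\phi_j,\sigma_j\rangle$. Hence
\begin{equation}\label{defect}
\inf_{j\le k,\ n\ge0}\langle\phi_j-\phi_n,\sigma_j-\sigma_n\rangle>-\infty.
\end{equation}
We use the coordinate $r$ to repair this bounded defect of monotonicity. Write
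$$m_0=\zeta-(1+\alpha_0)r_0,\qquad m_n=(1-\alpha_{n-1})r_{n-1}-(1+\alpha_n)r_n\quad(n\ge1).$$
Put $r_k=1$ and $r_n=0$ for $n>k$. Choose $r_{k-1},\dots,r_0,\zeta$ successively, each so large that
$$r_0>\dots>r_k>0,\qquad m_0>\dots>m_{k+1}>0.$$
Note that $m_n=0$ for $n>k+1$. For $j\le k$ and $n>j$, the numbers $(m_j-m_n)(r_j-r_n)$ and $m_jr_j$ have a common positive lower bound. For $n>j>k$ they vanish. Now multiply $\zeta$ and all $r_n$ by one large constant. By \eqref{defect} and Lemma \ref{L3}(iii), the pairs
$$\big((r_n,\sigma_n),(m_n,\phi_n)\big),\qquad n\ge0,$$
together with $(0,0)$, then form a monotone set. Extend it to a maximal monotone operator $\mathcal A_0$ on $\R\oplus X$. Neither $\mathcal A_0$ nor $\zeta$ depends on $N$.

\medskip\noindent{\it Step 3: the wall.} Let $N>k$ be large, and put $L=\lceil N^{1/2+2\eps}\rceil\le N$. Since $(N+L+1)^\beta-(N+1)^\beta\to\infty$, the unit vector $e=\sigma_{N+L}/\|\sigma_{N+L}\|$ is orthogonal to $\sigma_0,\dots,\sigma_N$. Define
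$$\mu=\Big(\frac{\alpha_N}{1+2\alpha_NL}\Big)^{1/2},\qquad K=\{(t,r,\sigma):t\ge\mu\langle e,\sigma\rangle\},$$
$$\mathcal A(t,r,\sigma)=\big(\{0\}\times\mathcal A_0(r,\sigma)\big)+N_K(t,r,\sigma).$$
The point $(1,0,0)$ is interior to $K$, so $\mathcal A$ is maximal monotone by Lemma \ref{L1}(iv). Also $0\in\mathcal A0$.

Write the solution of \eqref{model} as $Y_n=(t_n,(r_n,\sigma_n)+Z_n)$. By uniqueness, $t_n=0$ and $Z_n=0$ for $n\le N$. The normal vector used at step $n$ has the form $\tau_n(-1,0,\mu e)$ with $\tau_n\ge0$. The first coordinate of \eqref{model} gives
$$\tau_n=(1+\alpha_n)t_n-(1-\alpha_{n-1})t_{n-1}.$$
Hence $t_n\ge0$. With $t_*=\max_{N<n\le N+L}t_n$,
$$\sum_{n=N+1}^{N+L}\tau_n=(1+\alpha_{N+L})t_{N+L}+2\sum_{n=N+1}^{N+L-1}\alpha_nt_n\le(1+2\alpha_NL)t_*.$$
In the other coordinates, with $P$ restricted to $\R\oplus X$, the monotonicity of $\mathcal A_0$ gives
$$\langle P(Z_n-Z_{n-1}),Z_n\rangle+\langle\alpha_nZ_n+\alpha_{n-1}Z_{n-1},Z_n\rangle\le\mu\tau_n\|Z_n\|.$$
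By Lemma \ref{L2}, $\alpha_{N+L}\|Z_{N+L}\|\le\mu(1+2\alpha_NL)t_*$.

On the other hand, $Y_{N+L}\in K$ forces $\|\sigma_{N+L}\|\le t_*/\mu+\|Z_{N+L}\|$. Multiplying by $\alpha_{N+L}$ and using Lemma \ref{L3}(i), we obtain
$$(2N+1)^{-\eps}\le\Big(\frac{\alpha_N}{\mu}+\mu(1+2\alpha_NL)\Big)t_*=2\big(\alpha_N+2\alpha_N^2L\big)^{1/2}t_*.$$
Since $\kappa(a)=\min\{a/2,a-1/4\}$, this gives $t_*\ge c_1N^{\kappa(a)-2\eps}$, with $c_1>0$ independent of $N$.

\medskip\noindent{\it Step 4: proof of (i).} The vectors $y_n$ and $Y_n$ have the same first coordinate. By Step 1, for every sufficiently large finite $\lambda$, this coordinate is at least $\frac12c_1N^{\kappa(a)-2\eps}$ for some $n\in(N,2N]$. Rescale by $1/\zeta$ and take $2\eps<\eta$. This proves (i).

We also note that for $n<k$ the points $(0,r_n,0)$ solve \eqref{model} for every $\lambda$. Thus $By_n=y_n$ for $n<k$. For these $n$ we have $x_{n+1}=(1-\alpha_n)y_n$ and $2\|y_n\|\le\|x_n\|+\|x_{n+1}\|$, so
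\begin{equation}\label{early}
\|x_{n+1}\|\le\|By_n\|=\|y_n\|\le\|x_0\|\qquad(n<k).
\end{equation}

\medskip\noindent{\it Step 5: proof of (ii).} Let $\eps_j\to0$. For each $j\ge1$, carry out the construction with $\eps=\eps_j$, $k\ge j$ and $\lambda\ge j$, and rescale so that $\|x_0^j\|=2^{-j}$. Taking $N$ large, we obtain $B_j$, $S_j$ and $n_j>j$ such that the first coordinate of $y^j_{n_j}$ is at least $n_j^{\kappa(a)-3\eps_j}$.

On the Hilbert direct sum put $B=\bigoplus B_j$ and $S=\bigoplus S_j$. Then $S$ is firmly nonexpansive, $S0=0$, and $S$ maps the finitely supported vectors into $D(B)$. By \eqref{early}, $x_n=(x_n^j)_j\in H$ and $y_n=(y_n^j)_j\in D(B)$ for every $n$, so these vectors form an orbit.

The upper limit in (ii) is at least $\kappa(a)$ by construction, and at most $\kappa(a)$ by Theorem \ref{T1}. Finally, in each block the first coordinate of $B^{-1}x_{n+1}$ is $1-\alpha_n$ times that of $y_n$. So $B^{-1}x_n$ is unbounded.
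\end{proof}

The two theorems combine into the following criterion.

\begin{corollary}
For the parameters \eqref{par}, the following are equivalent.
\begin{enumerate}
\item[(a)] $a\le1/4$.
\item[(b)] The sequence $y_n$ converges strongly along every orbit, whenever $H$ is a real Hilbert space, $B\ge I$ is self-adjoint, $Q$ is constant, and $S$ is firmly nonexpansive with $\Fix(S)\cap V\ne\emptyset$ and $S^{-1}(V)$ dense.
\item[(c)] The sequence $y_n$ is bounded along every orbit, for all the data in {\rm(b)}.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem}\rm
The restrictions in Theorem \ref{T1}(i) cannot be dropped, whatever positive parameters are used. In both examples below, $p=0$ and $Q(0)=0$.

(a) Let $H=\R$, $B=\lambda$, $Q=0$ and $S=-\theta I$ with $0<\theta\le1$. Then $(2+\theta-\theta\alpha_0\lambda)y_0=-\theta x_0$. For $x_0\ne0$, the first step has no solution for one value of $\lambda$, and $y_0$ is arbitrarily large for nearby values.

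(b) Let $H=\R^2$, $S(s,t)=(s,0)$, $\gamma Q(s,t)=(-qt,0)$, $x_0=(1,0)$ and $B=I+ww^{T}$ with $w=(1,\lambda)$. The second coordinate of $x_1$ is $-\alpha_0\lambda/(1+2\alpha_0)$. So $x_1$ has no bound uniform in $B$, even if $q=0$. If $q>0$, then $\|y_1\|\to\infty$ as $\lambda\to\infty$ as well.
\end{remark}

For nonconstant $Q$, some restriction involving $\|B\|$ is therefore needed. We now find it for a constant parameter $\alpha_n\equiv h$. In this setting the limit of an orbit is a stationary point of the rule, which in general differs from $z$.

For comparison, take $B=MI$ and $Q=0$. The scheme \eqref{MX} with $S=I$ multiplies $x_n$ by $1-hM$. The rule \eqref{rule} with $S=-I$ multiplies it by $(hM-1)/(3-hM)$. Both require $h\le2/M$. For firmly nonexpansive $S$, the rule \eqref{rule} gains exactly a square root.

\begin{theorem}\label{T3}
Let $0<q<1$, $k_*=2(1+\sqrt{1-q^2})/q^2$ and $\alpha_n\equiv h\in(0,1)$.
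\begin{enumerate}
\item[(i)] For each $k\in(0,k_*)$ there is $M_0=M_0(k,q)$ with the following property. If $M\ge M_0$, $h^2M\le k$, $I\le B\le MI$, $S$ is firmly nonexpansive and $\gamma Q$ is $q$-Lipschitz, then $x_n$ and $y_n$ converge geometrically along every orbit.
\item[(ii)] If $h^2(M-2)\ge k_*$, then there is an exponentially growing orbit in $\R^2$ with $I\le B\le MI$, $S$ an orthogonal projection, and $\gamma Q$ linear of norm at most $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\theta=\sqrt{1-q^2}$.

(i) For $t\ge0$ we have $(1+t)^2-q^2(1+kt)=(t-\theta)^2+q^2(k_*-k)t>0$. Hence there is $\vartheta<1$ with
\begin{equation}\label{theta}
q\sqrt{1+kt}\le\vartheta(1+t),\qquad\forall t\ge0.
\end{equation}
Let $d_n=y_n-y_{n-1}$, $u_n=d_n+d_{n-1}$ and $e_n=d_n-d_{n-1}$. Put
$$X_n=x_n-x_{n-2},\qquad g_n=\gamma Q(x_n)-\gamma Q(x_{n-2}),\qquad W_n=\|d_n\|^2+h|d_n|^2.$$
For $n\ge2$ we have $X_{n+1}=hg_n+(I-hB)u_n$ and $\nu_n-\nu_{n-1}=hg_n-hBu_n-e_n$. Pairing the latter with $2d_n=u_n+e_n$ gives
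\begin{equation}\label{W}
W_n-W_{n-1}+h|u_n|^2+\|e_n\|^2\le h\langle g_n,u_n+e_n\rangle.
\end{equation}

Set $\Sigma_n=W_n+\|X_{n+1}\|^2$ and fix $1\le m<N$. Let $\mathbf u,\mathbf b,\mathbf e,\mathbf g$ be the $\ell^2$ norms over $m<n\le N$ of $\|u_n\|$, $|u_n|$, $\|e_n\|$, $\|g_n\|$, respectively. Let $\mathbf r^2=\mathbf u^2+k(\mathbf b^2-\mathbf u^2)$.

For $1\le s\le M$ we have $(1-hs)^2\le1+k(s-1)$. So the $\ell^2$ norm of $X_{n+1}$ over the same range is at most $h\mathbf g+\mathbf r$. As $\|g_n\|\le q\|X_n\|$, it follows that
$$\mathbf g\le\frac{q}{1-h}\big(\sqrt{\Sigma_m}+\mathbf r\big).$$
Also $q\mathbf u\mathbf r\le\vartheta\mathbf b^2$ by \eqref{theta}, and $\mathbf r^2\le(1+k)\mathbf b^2$. Summing \eqref{W}, we get
\begin{align*}
h\mathbf b^2+\tfrac12\mathbf e^2&\le\Sigma_m+h\mathbf g\mathbf u+\tfrac12h^2\mathbf g^2\\
&\le h\Big(\frac{\vartheta}{1-h}+\frac{h(1+k)}{(1-h)^2}\Big)\mathbf b^2+C\big(\Sigma_m+\mathbf b\sqrt{\Sigma_m}\big).
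\end{align*}
Here and below, $C$ is independent of $m$ and $N$. Since $h\le\sqrt{k/M_0}$, the large bracket is less than $1$ when $M_0$ is large. Then $\mathbf b^2+\mathbf e^2+\mathbf g^2\le C\Sigma_m$, and hence $\sum_{n>m}\Sigma_n\le C\Sigma_m$ for every $m$.

The tails of $\sum\Sigma_n$ therefore decay geometrically, and so does $\|d_n\|$. The same holds for $\|x_{n+1}-x_n\|$, which is at most $hq\|x_n-x_{n-1}\|+\|I-hB\|\,\|d_n\|$.

(ii) Let $S(s,t)=(s,0)$ and $B=I+ww^T$ with $w=(\sqrt\theta,\sqrt{M-1-\theta})$. The eigenvalues of $B$ are $1$ and $M$. For $\zeta\ge1$ put
$$x_0=\Big(\frac2{1+\zeta},-\frac{h\sqrt{\theta(M-1-\theta)}}{\zeta}\Big),\qquad g=1+\theta+\frac{\zeta-1}{h(\zeta+1)},$$
and let $\gamma Q(x)=(g\langle x,x_0\rangle/\|x_0\|^2,0)$. Substitution shows that $x_n=\zeta^nx_0$, $y_n=\zeta^n(1,0)$ is an orbit. At $\zeta=1$,
$$q^2\|x_0\|^2>q^2(1+\theta k_*)=(1+\theta)^2=g^2.$$
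So the norm $g/\|x_0\|$ of $\gamma Q$ is less than $q$ for $\zeta$ slightly larger than $1$.
\end{proof}

\section{Applications}

\subsection{An obstacle problem}

Let $\mathcal O\subset\R^d$ be bounded and open, let $H=L^2(\mathcal O)$, and let $B=I-\Delta$ with Dirichlet conditions, so that $V=H_0^1(\mathcal O)$. Let $K=\{v\ge0\}$ and $Sv=P_Kv=v^+$. Then $S(V)\subset V$, so $S^{-1}(V)$ is dense.

If all resolvents of a maximal monotone operator map $K$ into itself, then its sum with $N_K$ is maximal monotone \cite[Proposition 2.17]{Br}. By the maximum principle this applies to $\alpha_nB$. So every $x_0\in H$ starts an orbit. Let $\gamma Q\equiv b\in L^2(\mathcal O)$ and assume \eqref{par} with $a\le1/4$. By Theorem \ref{T1}, $y_n$ converges in $L^2(\mathcal O)$ to the solution of
$$\min_{v\in H_0^1(\mathcal O),\ v\ge0}\ \int_{\mathcal O}\Big(\tfrac12\nabla v\cdot\nabla v+\tfrac12v^2-bv\Big).$$
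The lower bounds of Theorem \ref{T2} concern the whole firmly nonexpansive class. We do not know the exact threshold for the subclass of projections.

\subsection{Variational inequalities}

In \cite{Ri}, the rule is applied with $S=P_K(I-\lambda F)$, where $F$ is $\mu$-inverse strongly monotone and $0<\lambda<2\mu$. Every firmly nonexpansive $S$ has this form, with $K=H$, $F=I-S$ and $\lambda=\mu=1$. By Theorem \ref{T2}(ii), this application does not extend to unbounded $B$ for any sequence \eqref{par} with $a>1/4$, even for unconstrained problems with $Q=0$.

\bigskip
\noindent{\bf Conclusion:} The implicit position of $B$ in \eqref{rule} gives a limited tolerance of stiffness when $S$ is firmly nonexpansive. For constant $Q$ and the parameters \eqref{par}, the points $y_n$ obey a bound independent of $B$ and $n$ exactly when $a\le1/4$. Beyond that, their worst-case growth exponent is $\min\{a-1/4,a/2\}$. For $q$-Lipschitz $\gamma Q$ with $0<q<1$ and a constant parameter, the largest step that is always stable is asymptotic to $\sqrt{k_*/\|B\|}$ as $\|B\|\to\infty$.

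\end{document}
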